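# THE COST OF EXACTLY FITTING OPEN-ENDED DATA WITH FEW MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In open-ended supervised learning (OSL), each episode of $n$ examples is labeled by one of $R$ hidden targets and is served by the best of $K$ models. We ask what it costs to fit every episode exactly when the targets lie in a known class of $M$ functions. With one target, an online learner fails at most $\log_2 M$ times. For all fixed $K\ge R\ge2$ and $n\ge2$, we prove that the worst-case number of failures is $M^{R-1+o(1)}$ when the environment sees the current models. Enumerating all targets but one therefore has the optimal exponent, even if the models may be arbitrary functions. For $K=R\le n$, the order is exactly $\Theta(M^{R-1})$.

The same exponent holds for randomized learners that must fit a fixed dataset with $O(\log M)$-bit inputs. It governs the communication among a suitable number $M^{o(1)}$ of clients, and the product of epochs and memory under a worst-case order. Finally, for a fixed number $p\ge2$ of clients and $n\ge pR-1$, we find an exact threshold: $pR$ models take $O(\log M)$ bits of communication, while $pR-1$ models can require $\Omega(M)$.

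## 1 INTRODUCTION

Data collected without task annotations may attach different labels to the same input. *Subjective Learning for Open-Ended Data* (2021), which we call the OSL paper, handles this conflict by keeping $K$ models and giving each episode to the model that fits it best. That paper shows that $K$ must be at least the mapping rank of the data, and it bounds the generalization error for i.i.d. episodes.

It also proposes improvements. Its Remark 1 suggests adding a guarantee of zero training error, and its discussion asks for lifelong learners. Federated learning is one of its intended applications. We determine how good such guarantees can be under the following assumption.

**Definition 1** (Covering and realizability). *A function* fits *an episode if it labels all of its examples correctly. A set of functions* covers *the episode if one of them fits it. A collection of episodes is* $R$-realizable *in a class $\mathcal H$ if some set of at most $R$ members of $\mathcal H$, the* targets, *covers every episode.*

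Such data has mapping rank at most $R$. Covering all of it means that the empirical global error of OSL is zero under the 0–1 loss.

For $R=1$ the task is easy. The learner plays the majority vote of the hypotheses that remain possible, and each failure removes at least half of them. One might expect a few spare models to give a similar guarantee for several targets. A topological obstruction prevents this. Our contributions are as follows.

**The optimal exponent.** For fixed $K\ge R\ge2$ and $n\ge2$, the worst-case cost of covering every episode is $M^{R-1+o(1)}$ in each of the three settings of Section 2.2 (Section 3.1).

**The exact order without spare models.** For fixed $K=R\le n$ with $R\geq 2$, the optimal number of failures against an adaptive environment is $\Theta(M^{R-1})$ (Section 3.2).

**A threshold in the number of models.** If each of $p$ clients contributes its own $R$ models, almost no communication is needed. For fixed $p,R\ge2$ and $n\ge pR-1$, saving a single model raises the worst-case communication exponentially (Section 3.3).

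## 2 FITTING OPEN-ENDED DATA

### 2.1 PROBLEM STATEMENT

The input space $\mathcal X$ and the label space $\mathcal Y$ are finite. The learner knows a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal H|\le M$. An episode is a sequence of $n$ labeled examples, with repetitions allowed. It takes $\beta=n\lceil\log_2(|\mathcal X||\mathcal Y|)\rceil$ bits to write down.

A hypothesis set $H$ consists of $K$ arbitrary functions from $\mathcal X$ to $\mathcal Y$. They need not belong to $\mathcal H$, and computation is free. We write $[k]=\{1,\dots,k\}$.

### 2.2 THREE COSTS

**Lifelong failures.** In each round the learner shows a hypothesis set $H$. The environment sees $H$ and presents an episode, subject to the whole sequence being $R$-realizable. The learner *fails* if $H$ does not cover the episode. The cost is the worst-case number of failures.

**Communication.** A fixed $R$-realizable dataset is divided among $p$ clients, who share random bits and write on a common board. The board and the shared bits determine $H$, which must cover the dataset with probability at least $2/3$. The cost is the worst-case number of bits written.

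**Epochs and memory.** A randomized learner reads a fixed $R$-realizable dataset $T$ times in a fixed worst-case order. It keeps $s$ bits between episodes. Its final state determines $H$, which must cover the dataset with probability at least $2/3$. The cost is $Ts$.

### 2.3 OVERALL ALGORITHM

Our lifelong learner uses $R$ models and works in phases, one for each set $U\subseteq\mathcal H$ of size $R-2$. A phase starts with the complete graph $G$ on $\mathcal H$, whose edges are guesses for the two remaining targets.

In each round the learner shows $U$ and two functions built from $G$ by Lemma 3 in Appendix B.3. After a failure it deletes every edge whose two endpoints do not cover the episode. The phase ends when no edge is left.

## 3 THEORETICAL ANALYSIS

Proofs are given in Appendix B. Throughout, $c>0$ is an absolute constant. We first record what can be achieved.

**Proposition 1** (Upper bounds). *Let $K,M\ge R\ge2$ and $F=9M\binom{M}{R-2}$. For every class of size at most $M$ and every $n$, deterministic learners achieve:*

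1. *at most $F$ failures;*
2. *at most $(F+1)(p+\beta)$ bits of communication;*
3. *$Ts=O\big(M^{R-1}(R+\beta)\log^2M\big)$.*

### 3.1 ANY FIXED NUMBER OF MODELS

**Theorem 1** (Main lower bound). *Let $K\ge R\ge2$ and $n\ge2$. Put $D=K$ if $n\ge K$, and $D=2^K$ otherwise. Suppose that $M$ is large enough that*

$$\eta:=4\sqrt{\frac{D\ln(2R)}{\ln M}}\le1,$$

*and put $B=M^{(1-\eta)(R-1)}$. There is a class of at most $M$ halfspaces, on at most $M^{D-1}$ inputs in $\mathbb R^D$, for which the following hold with $K$ models:*

1. *Every lifelong learner can be forced to fail at least $B-1$ times.*
2. *Any $p\ge M^{\eta(R-1)}$ clients need at least $cB-1$ bits.*
3. *Every multi-epoch learner has $Ts\ge cB-1$.*

Fix $K$, $R$ and $n$, and take $p=\lceil M^{\eta(R-1)}\rceil$. Then $\eta\to0$, $p=M^{o(1)}$ and $\beta=O(\log M)$. Together with Proposition 1, this shows that all three worst-case costs are $M^{R-1+o(1)}$ over binary classes with at most $M^{D-1}$ inputs. The exponent does not depend on $K$.

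For fixed $R$, the lower bounds keep this exponent when $K=o(\log M)$ and $n\ge K$. They also keep it when $2^K=o(\log M)$ and $n=2$.

**Remark 1.** For $n=2$, a failure means that even the best model has episodic error at least $1/2$. Part 1 therefore also bounds the cumulative OSL loss from below. It holds on every run of a randomized learner, since the environment sees the models.

### 3.2 AS MANY MODELS AS TARGETS

**Theorem 2** (Exact order). *Let $n\ge K=R\ge2$, and suppose that $t:=\binom{\lfloor M/2R\rfloor}{R-1}\ge1$. There is a class of at most $M$ halfspaces, on at most $M^{R-1}$ inputs, on which every lifelong learner can be forced to fail $t-1$ times. On the same class, two clients need at least $ct-2$ bits.*

For fixed $R$, the algorithm of Section 2.3 is thus optimal up to a constant factor.

### 3.3 A THRESHOLD IN THE NUMBER OF MODELS

**Theorem 3** (Threshold at $pR$ models). *Let $p\ge2$, $M\ge R\ge2$ and $t=\lfloor M/R\rfloor$.*

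1. *If $K\ge pR$, then $pR\lceil\log_2M\rceil$ bits suffice for $p$ clients on every class of size at most $M$.*
2. *If $K\le pR-1$ and $n\ge K$, there is a class of at most $M$ halfspaces, on at most $M^{pR-2}$ inputs, on which $p$ clients need at least $ct/p-p$ bits. On this class every lifelong learner can be forced to fail at least $t/(p-1)-1$ times.*

For example, two clients with two targets can agree on four models using $O(\log M)$ bits. Agreeing on three can take $\Omega(M)$ bits, although each example has only $O(\log M)$ bits.

Taking $p=\lfloor K/R\rfloor+1$ gives at least $M/(2K)-1$ failures whenever $n\ge K\ge R$. With episodes this long, a polylogarithmic failure bound requires $K\ge M/\mathrm{polylog}\,M$.

**Comparison with existing bounds.** Standard arguments, recalled in Appendix A, give the first three rows below. The table assumes fixed $K\ge R\ge2$.

| Setting | Failures |
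|---|---|
| Index of the target revealed after each episode | at most $R\log_2M$ |
| Hidden index, $n=1$ | at most $R(R+1)\ln M$ |
| Hidden index, sequence fixed in advance, randomized learner | at most $R\ln M$ in expectation |
| Hidden index, $n\ge2$, adaptive environment (this paper) | $M^{R-1+o(1)}$ |

For one target, improper learners also achieve polylogarithmic communication (Balcan et al., 2012; Daumé et al., 2012) and polylogarithmic memory with logarithmically many passes (Chen et al., 2022). The polynomial lower bounds of Kane et al. (2019) and Chen et al. (2022) require proper learners, non-realizable data or a single pass. Ours allow arbitrary models, realizable data and any number of passes.

## 4 HARD INSTANCES

All three theorems use the same kind of geometric object.

**Definition 2** (System). *A* candidate *is an $R$-tuple of nonzero vectors in $\mathbb R^D$. A unit vector $u$* rejects *it if $\langle v,u\rangle\le0$ for every vector $v$ in the tuple. For positive integers $t$ and $b$, a* $(t,b)$-system *is a list of $t$ candidates of which every unit vector rejects at most $b$.*

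### 4.1 THE CLASS OF A SYSTEM

Let $V$ be the set of vectors used by a system. The hyperplanes $v^\perp$, for $v\in V$, cut the sphere $S^{D-1}$ into open chambers, which come in antipodal pairs. Form $\mathcal X$ by choosing one point from one chamber of each pair. The standard count of chambers (Cover, 1965) gives

$$|\mathcal X|\le\sum_{i=0}^{D-1}\binom{|V|-1}{i}\le|V|^{D-1}.$$

Let $\mathcal Y=\{\pm1\}$ and $\mathcal H=\{h_v:v\in V\}$, where $h_v(x)=\operatorname{sign}\langle v,x\rangle$.

If a chamber $C$ contains $x\in\mathcal X$, define the examples $z(C)=(x,+1)$ and $z(-C)=(x,-1)$. Then $h_v$ is correct on the example of a chamber exactly when $\langle v,\cdot\rangle$ is positive on that chamber. An *episode at $u$* is one whose examples all come from chambers with $u$ in their closure. Two facts follow.

**(F1)** Every function $\mathcal X\to\mathcal Y$ is correct on exactly one of $z(C)$ and $z(-C)$.

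**(F2)** If $u$ does not reject a candidate, then the halfspaces of that candidate cover every episode at $u$.

To see (F2), take $v$ in the candidate with $\langle v,u\rangle>0$. Then $\langle v,\cdot\rangle$ is positive on every chamber whose closure contains $u$.

### 4.2 FROM SYSTEMS TO LOWER BOUNDS

The next two lemmas assume that

$$(D\ge K\text{ and }n\ge K)\quad\text{or}\quad(D\ge2^K\text{ and }n\ge2).\tag{1}$$

**Lemma 1.** *For every set of $K$ functions, there are a unit vector $u$ and an episode at $u$ that the set does not cover.*

By (F2), this episode rules out at most $b$ candidates. The learner can therefore always be made to fail while learning very little.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that, on the class of any $(t,b)$-system:*

1. *at least $t/b-1$ failures can be forced;*
2. *any $p\ge b+1$ clients need at least $c_0t/(b+1)-(b+1)$ bits;*
3. *$Ts\ge c_0t/(b+1)^2-1$.*

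Theorem 1 uses zero-sum tuples in a projected lattice. Theorem 2 uses points on a curve, with $b=1$. Theorem 3 uses values and derivatives of polynomials to obtain $b=p-1$ in dimension $pR-1$.

## 5 RELATED WORK

Our lifelong setting extends mistake-bound and equivalence-query learning (Littlestone, 1988; Angluin, 1988). For $n=1$ it is an instance of list online classification (Moran et al., 2023). Longer episodes require one model to be right on several examples at once, which causes the exponential gap. Deng & Qiao (2024) study distributions served by a few classifiers. They bound the sample complexity and prove NP-hardness of empirical risk minimization, and they relate the problem to coloring a conflict graph. Our bounds concern other resources and are unconditional.

The use of antipodal coverings follows the proofs of Kneser's conjecture by Lovász (1978) and Bárány (1978). Related tools appear in replicable learning (Chase et al., 2024) and in distributed graph coloring (Coiteux-Roy et al., 2024). Projecting a high-dimensional grid and optimizing its dimension is an idea from combinatorial geometry (Erdős et al., 1993). The curve in Theorem 2 generalizes a cubic used for the orchard problem (see Burr et al., 1974). The passage from multiparty disjointness to memory bounds is due to Alon et al. (1999).

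## 6 DISCUSSION

Having $K\ge R$ models makes a zero-error solution available. Our results show that finding one can cost nearly as much as enumerating $R-1$ of the targets. Lifelong, federated or limited-memory guarantees of exact fit that are polylogarithmic in the class size therefore need assumptions beyond realizability.

**Limitations and future work.** The lower bounds are for worst-case classes and require every episode to be covered. They do not prevent a small constant average error on i.i.d. episodes. The memory bound does not address randomly reshuffled epochs. Our upper bounds are not computationally efficient. We do not know whether the $M^{o(1)}$ loss in Theorem 1 is necessary, or what the exponent is for $R\ge3$ when $K$ is much larger than $\log M$.

## A THE EASY CASES

These arguments are standard. If the index of the target is revealed, run the halving algorithm separately for each index.

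In the other two cases, keep all tuples in $\mathcal H^R$ that cover the past episodes. For $n=1$, let the models output at each input the $R$ labels offered by the most tuples. Each tuple offers at most $R$ labels, so an omitted label is offered by at most a fraction $R/(R+1)$ of the tuples. This gives at most $(R+1)\ln M^R$ failures.

For a sequence fixed in advance, play a uniformly random surviving tuple. If a round reduces their number from $a$ to $a'$, the failure probability is $1-a'/a\le\ln(a/a')$. These terms sum to at most $\ln M^R$.

## B PROOFS OF THEORETICAL RESULTS

We use two published results.

**Antipodal covering** (Lyusternik–Shnirel'man; see Matoušek, 2003, Theorem 2.1.1). *If $S^{D-1}$ is covered by at most $D$ sets, all open or all closed, then one of them contains a pair of antipodal points.*

**Multiparty disjointness** (Gronemeier, 2009; Jayram, 2009). *Let $p\ge2$ players hold sets $A_1,\dots,A_p\subseteq[t]$. Suppose the sets are either pairwise disjoint, or have one common element and are otherwise disjoint. Any randomized common-board protocol that distinguishes these cases with error at most $1/3$ uses at least $c_0t/p$ bits, for an absolute constant $c_0>0$.*

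We take $c=c_0/4$ in the theorems.

### B.1 PROOF OF LEMMA 1

Let the functions be $h_1,\dots,h_K$. The closures of the chambers cover the sphere.

Suppose first that $D\ge K$ and $n\ge K$. Let $W_k$ be the union of the closures of the chambers on whose example $h_k$ errs. By (F1), $W_k$ contains $u$ or $-u$ for every $u$. Its complement is therefore open and contains no antipodal pair. By antipodal covering, these $K$ complements do not cover the sphere, so some $u$ lies in every $W_k$. For each $k$, choose a chamber with $u$ in its closure on whose example $h_k$ errs. These $K$ examples, padded by repetition, form an uncovered episode at $u$.

Suppose instead that $D\ge2^K$ and $n\ge2$. For $J\subseteq[K]$, let $W_J$ be the union of the closures of the chambers $C$ such that

$$\{k:h_k\text{ is correct on }z(C)\}=J.$$

These $2^K$ closed sets cover the sphere, so some $W_J$ contains a pair $u,-u$. By (F1), $-W_J=W_{[K]\setminus J}$, so $u\in W_J\cap W_{[K]\setminus J}$. Thus $u$ lies in the closures of two chambers with complementary sets of correct functions. Every $h_k$ errs on one of their two examples. Padding by repetition gives the episode. $\square$

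### B.2 PROOF OF LEMMA 2

*Part 1.* For $\lceil t/b\rceil-1$ rounds, the environment presents the episode given by Lemma 1. Each round is a failure. The unit vectors used reject fewer than $t$ candidates in total. By (F2), a remaining candidate covers the whole sequence, so the sequence is $R$-realizable.

*Part 2.* We may assume $p=b+1$, since further clients can be given no data. Take a learning protocol that uses at most $\Gamma$ bits on realizable datasets. On other datasets, stop it after $\Gamma$ bits and, if it has no output, use a default $H$.

Index the candidates by $[t]$, and consider a disjointness instance $A_1,\dots,A_p$. Player $j$ forms the finite dataset

$$\mathcal D_j=\{Z: Z\text{ is an episode at some }u\text{ that rejects no candidate in }A_j\}.$$

The players run the protocol and obtain $H$. Each then writes one bit saying whether $H$ covers its own dataset. They answer "common element" exactly when all say yes.

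- Suppose the sets share an element. By (F2), that candidate covers every $\mathcal D_j$. The data is realizable, so the answer is correct with probability at least $2/3$.
- Suppose the sets are pairwise disjoint. Whatever $H$ is, Lemma 1 gives an uncovered episode at some $u$. This $u$ rejects at most $b$ candidates, so it rejects none in at least one of the $b+1$ sets, say $A_j$. The episode belongs to $\mathcal D_j$, so player $j$ says no.

Multiparty disjointness now gives $\Gamma+p\ge c_0t/p$.

*Part 3.* Let $b+1$ clients simulate the learner on the concatenation of their datasets. In each epoch, each client processes its part and writes the memory state on the board. This uses $(b+1)Ts$ bits, and Part 2 applies. $\square$

### B.3 PROOF OF PROPOSITION 1

**Lemma 3.** *Let $G$ be a simple graph with $E\ge1$ edges on at most $M$ members of $\mathcal H$. There are two functions with the following property. For every episode that they do not cover, at least $\max\{1,E^2/(20M^2)\}$ edges of $G$ have no endpoint that fits the episode.*

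*Proof.* Put $r=E/M$ and $\kappa=r^2/20$. If $\kappa\le1$, take the two endpoints of any edge.

Otherwise, repeatedly delete vertices of degree less than $r$. This removes fewer than $rM=E$ edges. It leaves a nonempty graph $G'$ of minimum degree at least $r$, on a vertex set $W$ with $|W|>r$. All edges below are edges of $G'$. For $S\subseteq W$, let $\partial S$ be the set of edges with exactly one endpoint in $S$.

Call $S\subseteq W$ *cheap* if fewer than $\kappa$ edges are disjoint from $S$. Join two cheap sets when they are disjoint. We claim that the resulting graph has no closed walk of odd length, and in particular no loop.

Suppose that $S_0,S_1,\dots,S_k=S_0$ is such a walk. We make two observations.

(a) An edge outside $\partial S_j$ is either disjoint from $S_j$ or contained in it. In the second case it is disjoint from the next set in the walk. Hence fewer than $2\kappa$ edges lie outside $\partial S_j$.

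(b) Let $Y_j=W\setminus(S_j\cup S_{j+1})$. An edge that meets $Y_j$ is disjoint from $S_j$ or from $S_{j+1}$. At least $r|Y_j|/2$ edges meet $Y_j$, so $|Y_j|<4\kappa/r=r/5$.

Let $Q_j=S_j$ for even $j$, and $Q_j=W\setminus S_j$ for odd $j$. Then

$$Q_j\triangle Q_{j+1}=Y_j,\qquad \partial Q_j=\partial S_j,\qquad Q_k=W\setminus Q_0.$$

By (b), the size of $Q_0\triangle Q_j$ moves from $0$ to $|W|>r$ in steps smaller than $r/5$. Some $\Delta=Q_0\triangle Q_j$ therefore satisfies $2r/5\le|\Delta|<3r/5$. The minimum degree gives

$$|\partial\Delta|\ge|\Delta|(r-|\Delta|)\ge 6r^2/25.$$

On the other hand, $\partial\Delta=\partial Q_0\triangle\partial Q_j$, so (a) gives $|\partial\Delta|<4\kappa=r^2/5$. This contradiction proves the claim.

The cheap sets can thus be split into families $\mathcal A_1$ and $\mathcal A_2$, each consisting of nonempty, pairwise intersecting sets. Define $h_i(x)=y$ if some $S\in\mathcal A_i$ consists entirely of hypotheses with value $y$ at $x$. Two such sets share a hypothesis, so $y$ is unique. If there is no such set, choose $h_i(x)$ arbitrarily.

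Given an episode, let $S$ be the set of members of $W$ that fit it. If $S\in\mathcal A_i$, then $h_i$ fits the episode. For an uncovered episode, $S$ is therefore not cheap, and at least $\kappa$ edges are disjoint from it. $\square$

*Part 1.* If $|\mathcal H|\le R$, show the whole class. Otherwise run the algorithm of Section 2.3. A failure takes the edge count from $E$ to some $E'\le E-E^2/(20M^2)$. If $E'>0$, then

$$\frac1{E'}\ge\frac1E+\frac1{20M^2}.$$

After $4M$ failures in a phase, at most $5M$ edges remain. Each later failure removes at least one edge, so a phase has at most $9M$ failures.

There are a set $U$ of size $R-2$ and an edge $\{h,h'\}$ whose union contains all the targets. In the phase of $U$, no member of $U$ fits a failing episode, so $h$ or $h'$ does. This edge is never deleted, and the learner never leaves that phase. There are at most $\binom M{R-2}$ phases, which gives the bound.

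*Part 2.* The clients simulate this learner. In each round, each writes one bit saying whether it holds an uncovered episode, and the first that does writes one such episode. They stop when none does, which happens within $F+1$ rounds.

*Part 3.* Go through the tuples $U\in\mathcal H^{R-1}$, starting an empty list of episodes for each. Use $U$ together with the plurality vote of the hypotheses that fit every listed episode. In each epoch, add one uncovered episode to the list, or stop if there is none. Move to the next $U$ when no voter remains.

Each added episode removes at least half of the voters. Each tuple therefore takes $O(\log M)$ epochs, and the memory is $O((R+\beta)\log M)$ bits. If $U$ and one further hypothesis include all the targets, that hypothesis always remains a voter. The learner stops at this $U$ at the latest. $\square$

### B.4 PROOF OF THEOREM 1

*Parameters.* Let $\lambda=\log_{2R}M$. Then $\eta=4\sqrt{D/\lambda}$ and $\lambda\ge16D$. Put

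$$q=\big\lceil\sqrt{2D\lambda}\,\big\rceil,\qquad L=\big\lfloor M^{1/q}/R\big\rfloor.$$

We have $D\le q\le\lambda$, so $M^{1/q}\ge2R$. It follows that

$$\frac{M^{1/q}}{2R}\le L\le\frac{M^{1/q}}R.\tag{2}$$

*Construction.* Let $A=[L]^q\cup\big(-[(R-1)L]^q\big)\subset\mathbb R^q$. Then $0\notin A$ and $|A|\le(RL)^q\le M$.

Choose a linear map $\pi:\mathbb R^q\to\mathbb R^D$ that preserves the linear independence of every independent subset of $A$ of size at most $D$. Such a map exists. For each such subset, some maximal minor of its image is a nonzero polynomial in the entries of $\pi$, and there are finitely many subsets. In particular, $\pi a\ne0$ for all $a\in A$.

For each choice of $a_1,\dots,a_{R-1}\in[L]^q$, list the candidate

$$\big(\pi a_1,\ \dots,\ \pi a_{R-1},\ \pi(-a_1-\dots-a_{R-1})\big).$$

There are $t=L^{q(R-1)}$ candidates, and they use at most $M$ vectors.

*Rejections.* The vectors of a candidate sum to zero. If $u$ rejects the candidate, all of them are therefore orthogonal to $u$. Consider

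$$A_u=\{a\in[L]^q:\langle\pi a,u\rangle=0\}.$$

This set contains no $D$ independent vectors, since their images would span $\mathbb R^D$ and be orthogonal to $u$. It thus lies in a subspace of some dimension $j\le D-1$. That subspace projects injectively onto some $j$ coordinates, so $|A_u|\le L^{D-1}$. We obtain a $(t,b)$-system with $b=L^{(D-1)(R-1)}$.

*Counting.* By (2),

$$\log_{2R}L^{q-2D}\ge\lambda-q-\frac{2D\lambda}q\ge\lambda-2\sqrt{2D\lambda}-1\ge\lambda-4\sqrt{D\lambda}=(1-\eta)\lambda.$$

Hence $t/b\ge t/b^2\ge L^{(q-2D)(R-1)}\ge B$, and $c_0t/(b+1)^2\ge cB$.

Also $\log_{2R}L^{D-1}\le D\lambda/q<\eta\lambda$, so $b<M^{\eta(R-1)}$. Every $p$ allowed in Part 2 thus satisfies $p\ge b+1$.

Condition (1) holds by the choice of $D$. Lemma 2 gives Parts 1 and 3 directly. Its communication bound is at least $(b+1)(cB-1)$, which implies Part 2. $\square$

### B.5 PROOF OF THEOREM 2

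Let $P=\lfloor M/2R\rfloor$, and define

$$w(a)=(1,a,\dots,a^{R-2},a^R)\in\mathbb R^R.$$

For each set $\{a_1,\dots,a_{R-1}\}\subseteq[P]$ of size $R-1$, put $a_R=-(a_1+\dots+a_{R-1})$. This gives $t$ different sets, each consisting of $R$ distinct integers with sum zero.

For such a set, the polynomial $\prod_i(x-a_i)$ has no $x^{R-1}$ term. Its remaining coefficients form a nonzero vector orthogonal to every $w(a_i)$. The $R$ vectors are therefore dependent, so $\sum_i\mu_iw(a_i)=0$ for some $\mu\ne0$. Any $R-1$ of them are independent, because their first $R-1$ coordinates form a Vandermonde matrix. Hence every $\mu_i$ is nonzero.

List the candidate $\big(\operatorname{sign}(\mu_i)\,w(a_i)\big)_{i\in[R]}$. The integers used lie in $[P]\cup(-[(R-1)P])$, so the list uses at most $2RP\le M$ vectors.

The vectors of a candidate sum to zero with the positive weights $|\mu_i|$. If $u$ rejects the candidate, then $a_1,\dots,a_R$ are all roots of $x\mapsto\langle u,w(x)\rangle$. This polynomial is nonzero and has degree at most $R$, so it has no other roots. Thus $u$ rejects at most one candidate.

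We have a $(t,1)$-system in dimension $D=R=K$. Condition (1) holds, and Lemma 2 gives both claims. $\square$

### B.6 PROOF OF THEOREM 3

*Part 1.* Each client names $R$ members of $\mathcal H$ that cover its own data. The output consists of all the named functions.

*Part 2.* We construct a $(t,p-1)$-system in dimension $pR-1$.

Consider the real vector space of tuples of polynomials

$$u=(f,g_1,\dots,g_{R-2}),\qquad\deg f\le2p-2,\quad\deg g_r\le p-1.$$

Its dimension is $D=(2p-1)+(R-2)p=pR-1$. Fix an inner product, and use it to identify linear functionals with vectors. For $i\in[t]$, define the functionals

$$\varphi_{i,1}(u)=f(i),\qquad\varphi_{i,r+1}(u)=g_r(i)\ \ (1\le r\le R-2),\qquad\varphi_{i,R}=-\sum_{r<R}\varphi_{i,r}.$$

For a parameter $\Lambda>0$, let candidate $i$ consist of the $R$ functionals

$$v_{i,r}(u)=\Lambda\,\varphi_{i,r}(u)+f'(i),\qquad r\in[R].$$

Each is nonzero, since it equals $1$ when $f(x)=x-i$ and all $g_r$ vanish. The list uses at most $tR\le M$ vectors.

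We claim that for large $\Lambda$, no unit vector rejects $p$ candidates. Suppose otherwise. There are finitely many $p$-subsets of $[t]$, and the sphere is compact. We can thus find a $p$-subset $I$, parameters $\Lambda_j\to\infty$ and unit vectors $u_j\to u$ such that $u_j$ rejects every candidate in $I$ at parameter $\Lambda_j$. Write $f_j$ for the first component of $u_j$, and $u=(f,g_1,\dots,g_{R-2})$.

Fix $i\in I$. Summing the inequalities $v_{i,r}(u_j)\le0$ over $r$ gives $f_j'(i)\le0$. In the limit,

$$f'(i)\le0.\tag{3}$$

The same inequalities give $\varphi_{i,r}(u_j)\le-f_j'(i)/\Lambda_j$, and the right side tends to $0$. So $\varphi_{i,r}(u)\le0$ for every $r$. These $R$ numbers sum to zero, so all of them vanish.

Each $g_r$ now has $p$ roots, and hence $g_r=0$. Also $f=\omega\psi$, where $\omega(x)=\prod_{i\in I}(x-i)$ and $\deg\psi\le p-2$. Interpolate $\psi$ at the $p$ points of $I$ by Lagrange's formula, and compare the coefficients of $x^{p-1}$. Since $f'(i)=\omega'(i)\psi(i)$, this gives

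$$0=\sum_{i\in I}\frac{\psi(i)}{\omega'(i)}=\sum_{i\in I}\frac{f'(i)}{\omega'(i)^2}.$$

By (3), every term vanishes. Then $\psi$ has $p$ roots, so $f=0$. Hence $u=0$, which contradicts $\|u\|=1$ and proves the claim.

Since $D\ge K$ and $n\ge K$, condition (1) holds. Lemma 2 with $b=p-1$ gives both lower bounds, and Section 4.1 gives $|\mathcal X|\le M^{pR-2}$. $\square$
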